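\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{The truncated Hill estimator at every truncation level: normal approximation, exact conditions and bias reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent When a Pareto-type distribution is cut off at an unknown point $T$, its index can be estimated by a truncated, and possibly trimmed, version of Hill's estimator. Beirlant, Fraga Alves, Gomes and Meerschaert (2014) stated the limit distribution of this estimator in three regimes for $T$. We prove a single Berry--Esseen inequality with an absolute constant, valid for every sample size, truncation point and amount of trimming. It gives their intermediate and light truncation limits without side conditions. Their limit for the heaviest truncation is false as stated, and we find necessary and sufficient conditions for it, both on the distribution and on the tuning sequences. Finally we construct an estimator that removes the leading bias without knowledge of $T$ or of the second order parameter.
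\end{abstract}

\section{Introduction}

A positive random variable $W$ with distribution function $F$ is of Pareto type if $\bar F=1-F$ is regularly varying with index $-\alpha<0$. Losses or earthquake energies may follow such a law only up to a natural bound $T$. One then observes independent copies $X_1,\dots,X_n$ of $W$ given $W\le T$, with order statistics $X_{1,n}\le\dots\le X_{n,n}$. Throughout, $F$ is continuous with unbounded support and quantile function $Q$. We allow $T=\infty$, assume $F(T)>0$, and write $D_T=\bar F(T)/F(T)$.

Aban {\it et al.} (2006) adapted the estimator of Hill (1975) to truncation, and Nuyts (2010) added trimming. We use the version of Beirlant {\it et al.} (2014). For $1\le r<k<n$ put $m=k-r+1$ and
\[
H_{r,k,n}=\frac1m\sum_{j=r}^k\log\frac{X_{n-j+1,n}}{X_{n-k,n}},\qquad
R_{r,k,n}=\frac{X_{n-k,n}}{X_{n-r+1,n}} .
\]
Let $P_{t,L}$ be the law on $[0,L]$ with density proportional to $e^{-tx}$. Its mean
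\[
M(t,L)=\frac1t-\frac{L}{e^{tL}-1},\qquad M(0,L)=L/2,
\]
decreases from $L$ to $0$ as $t$ runs through $\mathbb R$. The estimator $\hat\alpha$ is the unique real solution of
\begin{equation}\label{est}
M(\hat\alpha,-\log R_{r,k,n})=H_{r,k,n}.
\end{equation}

Theorem 1 of Beirlant {\it et al.} (2014) assumes a second order condition with parameter $\rho<0$, see \eqref{SO}, together with $k,T\to\infty$, $k/n\to0$ and $r/(k+1)=\lambda+O(1/k)$ for some $\lambda<1$. It expands $1/\hat\alpha-1/\alpha$ into a normal term and a bias term in three regimes:
\begin{enumerate}[(a)]
\item $k/(nD_T)\to0$ and $nD_T/k^{3/2}\to0$;
\item $k/(nD_T)\to\kappa\in(0,\infty)$;
\item $k/(nD_T)\to\infty$, with the side condition $D_T=o((n/k)^{\rho-1})$.
\end{enumerate}
Beirlant {\it et al.} (2016) treat $r=1$ in regimes (b) and (c), with a similar side condition. Beirlant {\it et al.} (2017) give limit laws for a generalized Pareto fit under truncation. None of these results has an error bound. Hill-type estimators have also been studied under another truncation mechanism (Chakrabarty, 2011), and with missing or trimmed extremes (Zou {\it et al.}, 2017; Bhattacharya {\it et al.}, 2019). Edgeworth expansions for the untruncated Hill estimator are in Haeusler and Segers (2007).

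We improve the theorem of 2014 in three ways. First, we replace the three limits by one finite sample inequality (Theorem \ref{t1}), from which one expansion for all regimes follows (Theorem \ref{t2}). Secondly, we determine when this expansion is true (Theorem \ref{t3}). In regime (a) the second order condition does not even imply consistency. Thirdly, we remove the bias term, which under truncation cannot be made smaller than a level fixed by $T$ through any choice of $r$ and $k$ (Theorem \ref{t4}).

Section 2 introduces a standard error and the reduced-bias estimator. Section 3 contains the results and Section 4 three examples. The proofs are in the Appendices.

\section{Statistical methods for an unknown truncation level}

Let $V(t,L)$ be the variance of $P_{t,L}$. As a standard error for $\hat\alpha$ in all regimes we propose $\hat I^{-1/2}$, where
\[
\hat I=m\,V(\hat\alpha,-\log R_{r,k,n}).
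\]

For bias reduction we first estimate $\rho^*=\alpha\rho$. We use counts below a high order statistic, because their ratios are not distorted by truncation. With $k_1=\lfloor n/\log n\rfloor$ and $x_0=X_{n-k_1,n}$, let $n_j$ be the number of observations in $[e^{-j}x_0,e^{1-j}x_0)$, and put
\[
\hat\rho^*=\log\left|\frac{\log(n_1n_3/n_2^2)}{\log(n_2n_4/n_3^2)}\right|,\qquad
\hat\rho=\hat\rho^*/\hat\alpha,\qquad \hat\theta=-\hat\alpha\log R_{r,k,n}.
\]
Next we compare a power moment of the data with its fitted value:
\[
E_{r,k,n}=\frac1m\sum_{j=r}^k\left(\frac{X_{n-j+1,n}}{X_{n-k,n}}\right)^{\hat\rho^*}
-\frac{1-e^{-(1-\hat\rho)\hat\theta}}{(1-\hat\rho)(1-e^{-\hat\theta})}.
\]
Let $Y_L$ have law $P_{1,L}$, and let $\Sigma(\rho,L)$ be the covariance matrix of $(Y_L,e^{\rho Y_L})$. The reduced-bias estimator is
\begin{equation}\label{rb}
\tilde\alpha=\hat\alpha\left(1+\frac{\Sigma_{12}(\hat\rho,\hat\theta)}{\det\Sigma(\hat\rho,\hat\theta)}\,E_{r,k,n}\right).
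\end{equation}
We set $\tilde\alpha=\hat\alpha$ unless $\hat\alpha>0$ and $\hat\rho^*$ is well defined and negative.

For untruncated data, fitting a second order term goes back to Feuerverger and Hall (1999), and a power moment of this kind is used by Beirlant {\it et al.} (2009). Estimating $\rho$ from a ratio of differences, and doing so from many more than $k$ observations, are ideas found in Drees and Kaufmann (1998) and Gomes and Martins (2002). Haouas {\it et al.} (2016) reduce the bias in the different model of random truncation.

\section{Finite sample and asymptotic distributions of the estimators}

We write
\[
\varphi(s)=\alpha\log Q(1-e^{-s})=s+g(s),\qquad s>0,
\]
so that $g$ is constant for the strict Pareto distribution. The following quantities depend only on $n,r,k$ and $D_T$:
\begin{gather*}
N=(n+1)D_T+k+1,\qquad q=\frac mN,\qquad \theta=-\log(1-q),\\
a=-\log\Big(\bar F(T)+F(T)\frac{k+1}{n+1}\Big),\qquad I=m\,\delta(\theta),
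\end{gather*}
where $\delta(L)=V(1,L)=1-L^2e^L/(e^L-1)^2$. Note that $I\asymp mq^2=m^3/N^2$.

For a \emph{window} $[u,u+\vartheta]\subset(0,\infty)$ put
\[
L(u,\vartheta)=\varphi(u+\vartheta)-\varphi(u),\qquad H(u,\vartheta)=\E\varphi(u+Y_\vartheta)-\varphi(u),
\]
and let $t(u,\vartheta)$ solve $M(t,L(u,\vartheta))=H(u,\vartheta)$. This is the population version of \eqref{est}. We centre $\hat\alpha/\alpha$ at the non-random number $t^*=t(a,\theta)$.

Let $G$ be any continuously differentiable function on $J=\{s>0:s\ge a-1\}$, thought of as a smooth approximation of $g$. With suprema over $J$, put
\[
\Delta=\sup|g-G|,\quad \varepsilon=\sup|G'|,\quad
\omega=\sup_{|s-s'|\le q}|G'(s)-G'(s')|,\quad \eta=\varepsilon+\frac{\Delta}{q}.
\]
We first describe the centring. Let $\psi(x)=-\frac{d}{dx}\frac{x}{e^x-1}$ and
\[
\Lambda g=\frac{\E g(a+Y_\theta)-g(a)-\psi(\theta)\{g(a+\theta)-g(a)\}}{\delta(\theta)}.
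\]

\begin{prop}\label{p1}
If $\eta$ is below a sufficiently small absolute constant, then, with absolute implied constants,
\[
t^*-1=-(1+O(\eta))\,\Lambda g+O(\eta^2),\qquad \Lambda g=\Lambda G+O(\Delta/q^2).
\]
If $G'$ is locally Lipschitz, then $\Lambda G=\int_0^\theta w_\theta(x)(G'-G'')(a+x)\,dx$, where $w_\theta(x)=\Cov(Y_\theta,1_{\{Y_\theta>x\}})/\delta(\theta)$ is a probability density.
\end{prop}

\begin{thm}\label{t1}
Let $\nu=(\theta/q-1)/\sqrt I$, and let $\Phi$ be the standard normal distribution function. There is an absolute constant $C$ such that for all $F$, $\alpha>0$, $T\le\infty$, $1\le r<k<n$ and $G$,
\[
\sup_x\Big|\PP\Big(\sqrt I\Big(\frac{\hat\alpha}{\alpha}-t^*\Big)+\nu\le x\Big)-\Phi(x)\Big|\le C\,\Gamma,
\]
where
\[
\Gamma=\frac1{\sqrt m}+\varepsilon+\omega\sqrt{\frac km}+\frac{\Delta\sqrt m}{q}.
\]
\end{thm}

For asymptotic statements $F$ is fixed. A \emph{design} is a choice of $(r,k,T)$ for each $n$ such that $m\to\infty$, $k/n\to0$ and $T\to\infty$, with $T=\infty$ allowed. Along a design $a\to\infty$.

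\medskip\noindent{\bf Remark 1.} We have $\nu\asymp(1+\theta)/\sqrt m$ and $\theta\le\log(1+m)$, so $\nu\to0$ along every design. Suppose that $F'$ is continuous and satisfies the von Mises condition $xF'(x)/\bar F(x)\to\alpha$. Then $g'\to0$, and $G=g$ gives $\Gamma\to0$ for every design with $\limsup r/k<1$. Normality around $t^*$ therefore needs no second order condition and no relation between $k$ and $T$, and it persists when the bias dominates. For Hill's estimator this use of a non-random centring is due to Cs\"org\H{o} and Mason (1985). The proof also shows that $\alpha^2\hat I/I\to_p1$ whenever $\Gamma\to0$, so that $\hat I^{1/2}(\hat\alpha-\alpha t^*)$ is asymptotically standard normal.

\medskip
To evaluate the bias we use the second order condition
\begin{equation}\label{SO}
\lim_{s\to\infty}\frac{g(s+x)-g(s)}{\beta(s)}=h(x):=\int_0^xe^{\rho y}dy,\qquad x\in\mathbb R .
\end{equation}
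Here $\rho\le0$, $\beta$ has constant sign, $|\beta|$ decreases to $0$, and $\beta(s+x)/\beta(s)\to e^{\rho x}$. For $\rho<0$ monotonicity is no restriction, and \eqref{SO} is the condition of Beirlant {\it et al.} (2014). In their notation $g(s)=\alpha\log\ell^*(e^{s/\alpha})$, $\beta(s)=b^*(e^{s/\alpha})$ and $\rho=\rho^*/\alpha$. We put $\beta_n=\beta(a)$ and
\[
B(\rho,\theta)=(1-\rho)\int_0^\theta w_\theta(x)e^{\rho x}dx .
\]
As a function of $\theta$ this is positive and continuous, with limits $1-\rho$ at $0$ and $1/(1-\rho)$ at $\infty$.

We also need two smoothness conditions. Both require $F'$ to exist and to be positive and locally Lipschitz on a half-line, and limits are taken outside a null set. With $\alpha_F(x)=-1-xF''(x)/F'(x)$, they are
\begin{align}
&\alpha_F(x)\to\alpha &&(x\to\infty),\label{S1}\\
&\alpha_F(Q(1-e^{-s}))/\alpha-1\sim-(1-\rho)\beta(s)&&(s\to\infty).\label{S2}
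\end{align}

\begin{thm}\label{t2}
Assume \eqref{SO}. Suppose that $F$ satisfies \eqref{S2}, or that the design satisfies
\begin{equation}\label{D}
\min(1,\sqrt m\,|\beta_n|)=O(q).
\end{equation}
Then there are random variables $\mathcal N_n\to_d\mathcal N(0,1)$ such that
\begin{equation}\label{exp}
\frac{\hat\alpha}{\alpha}-1=\frac{\mathcal N_n}{\sqrt I}-\beta_nB(\rho,\theta)+o_p(\beta_n).
\end{equation}
\end{thm}

\noindent{\bf Remark 2.} Let $r/k\to\lambda<1$. In regimes (b) and (c), $q$ has a positive limit, so \eqref{D} holds automatically. There $e^{-\theta}$ tends to $(1+\kappa\lambda)/(1+\kappa)$ and to $\lambda$ respectively, and $1/(\alpha^2I)$ reduces to the known asymptotic variances of $1/\hat\alpha$. The side condition in (c) and the rate for $r/k$ are not needed. In regime (a), $I\sim(1-\lambda)^3k^3/(12n^2D_T^2)$ and $B(\rho,\theta)\to1-\rho$, so \eqref{exp} is the limit law stated in 2014. Theorem \ref{t2} also covers $\rho=0$, $r/k\to1$ and bounded $I$. Under its assumptions $\hat\alpha$ is consistent if and only if $m^{3/2}/(nD_T+k)\to\infty$.

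\medskip
The next theorem shows that neither alternative in Theorem \ref{t2} can be weakened.

\begin{thm}\label{t3}\
\begin{enumerate}[(i)]
\item $\hat\alpha\to_p\alpha$ for every design with $I\to\infty$ if and only if \eqref{S1} holds.
\item Under \eqref{SO}, expansion \eqref{exp} holds for every design if and only if \eqref{S2} holds.
\item Let \eqref{SO} hold for some distribution. Fix the sequences $r,k,D_T$ of a design with $\limsup r/k<1$. Then \eqref{exp} holds for every $F$ satisfying \eqref{SO} with the same $\beta$ if and only if \eqref{D} holds.
\end{enumerate}
In (i) and (ii) the conditions remain necessary if only designs of regime (a) with $r=1$ are considered.
\end{thm}

\noindent{\bf Remark 3.} Part (i) is a counterpart of the theorem of Mason (1982) that Hill's estimator is consistent for all intermediate sequences exactly when $\bar F$ is regularly varying. With arbitrary truncation the condition moves to the derivative of the density.

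\begin{thm}\label{t4}
Assume \eqref{SO} with $\rho<0$. Then $\hat\rho^*\to_p\alpha\rho$ along every design. If $\liminf q>0$, there are random variables $\mathcal N_n\to_d\mathcal N(0,1)$ such that
\[
\frac{\tilde\alpha}{\alpha}-1=\mathcal N_n\sqrt{\frac{\Sigma_{22}(\rho,\theta)}{m\det\Sigma(\rho,\theta)}}+o_p(\beta_n).
\]
\end{thm}

\noindent{\bf Remark 4.} The variance is the Cram\'er--Rao bound for $t$, at $(t,b)=(1,0)$, from $m$ observations with density proportional to $\exp(-tx+be^{\rho x})$ on $[0,\theta]$. As $\theta\to\infty$ it becomes the familiar value $(1-\rho)^2/(m\rho^2)$.

To see the gain, let $T$ be finite and $\beta_T=\beta(-\log\bar F(T))$. Since $|\beta_n|\ge|\beta_T|$, expansion \eqref{exp} never gives $\hat\alpha-\alpha=o_p(\beta_T)$. In contrast, $\tilde\alpha-\alpha=o_p(\beta_T)$ for $r=1$ and $k\asymp nD_T$, as soon as $nD_T\beta_T^2\to\infty$.

\section{Examples}

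\emph{Strict Pareto distribution.} Here $t^*=1$, and $G=g$ gives $\Gamma=m^{-1/2}$ for all $n,r,k,T$. Take $r=1$ and $T=\infty$, so that $m=k$, $I=k+O(\log^2k)$ and $\nu\sim(\log k)/\sqrt k$. By Theorem \ref{t1}, omitting $\nu$ makes the distance to $\Phi$ asymptotic to $(\log k)/\sqrt{2\pi k}$. The shift is thus needed for the rate $m^{-1/2}$.

This rate cannot be improved. Indeed, $\bar Z=\alpha H_{1,k,n}$ and $Z^+=-\alpha\log R_{1,k,n}$ are the mean and the maximum of $k$ independent standard exponential variables. We have $\hat\alpha/\alpha=\tau/\bar Z$, where $M(\tau,Z^+/\bar Z)=1$, and $\tau$ is independent of $\bar Z$ because $Z^+/\bar Z$ is. With probability $1-o(k^{-1/2})$ we have $Z^+\ge\log k-\log\log k$ and $\bar Z\le1+1/\log k$. Then $\tau=1+O(k^{-1}\log^2k)$ by \eqref{root} below. Conditioning on $\tau$ and using the one-term Edgeworth expansion of the gamma law, the probability in Theorem \ref{t1} equals, for fixed $x$,
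\[
\Phi(x)+\Phi'(x)\Big(c_k-\frac{2x^2+1}{3\sqrt k}\Big)+o(k^{-1/2}),
\]
with $c_k$ free of $x$. The larger of the errors at $x=0$ and $x=1$ is at least of order $k^{-1/2}$.

\medskip\noindent
\emph{Burr distribution.} For $\bar F(x)=(1+x^{-\rho\alpha})^{1/\rho}$ with $\rho<0$ we have $g(s)=-\rho^{-1}\log(1-e^{\rho s})$. Conditions \eqref{SO} and \eqref{S2} hold with $\beta(s)=e^{\rho s}$. Hence \eqref{exp} holds along every design, and $\Gamma=O(m^{-1/2}+(D_T+k/n)^{|\rho|})$.

\medskip\noindent
\emph{A counterexample in regime (a).} For large $s$ let
\[
g(s)=-e^{-s}+e^{-2s}\sin(e^s).
\]
Since $g'\to0$, this defines a smooth tail satisfying the von Mises condition. It satisfies \eqref{SO} with $\rho=-1$ and $\beta(s)=e^{-s}$. However $g''(s)=-\sin(e^s)+o(1)$, whereas \eqref{S1} implies $g''\to0$ by \eqref{haz} below. By Theorem \ref{t3}, $\hat\alpha$ is inconsistent along some design of regime (a) with $r=1$. So Theorem 1(a) of Beirlant {\it et al.} (2014) needs an additional assumption, such as \eqref{S2} or \eqref{D}.

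\section{Conclusion}

The findings on the truncated Hill estimator are as follows.
\begin{itemize}
\item One normalization and one error bound cover all levels of truncation and trimming. The effective sample size is $I\asymp m^3/(nD_T+k)^2$.
\item For $r/k$ bounded away from $1$, the second order condition alone yields the bias expansion exactly in the range \eqref{D}. The expansion holds for all designs exactly under \eqref{S2}.
\item The leading bias can be removed in regimes (b) and (c) with no further assumption on $F$.
\end{itemize}
We have not computed the constant in Theorem \ref{t1}. Data-driven choices of $k$ and the corresponding results for extreme quantiles are left open.

\section*{Appendix 1. Derivation of Proposition \ref{p1}}

Here and in the proof of Theorem \ref{t1} all constants are absolute, and $c$ denotes a sufficiently small one. We write $P_{t,L}f=\int f\,dP_{t,L}$.

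\medskip\noindent\emph{The truncated exponential law.} Differentiation gives $\partial_tM=-V$, $\partial_LM(t,L)=\psi(tL)$ and
\begin{equation}\label{dL}
\partial_LP_{1,L}f=\frac{f(L)-P_{1,L}f}{e^L-1};\quad\text{in particular}\quad\psi(L)=\frac{L-M(1,L)}{e^L-1}.
\end{equation}
For continuously differentiable $f$ and $f_0$ with $f_0(0)=0$, integration by parts gives
\begin{equation}\label{parts}
P_{1,L}(f'f_0)-f_0(L)\,\partial_LP_{1,L}f=\Cov\big(f(Y_L),(f_0-f_0')(Y_L)\big).
\end{equation}
The explicit formulas show that $0\le\psi\le1$ and that, for $x\in\mathbb R$ and $L>0$,
\begin{equation}\label{elem}
\begin{gathered}
\psi(x)+|\psi'(x)|\le Ce^{-\frac34\max(x,0)},\qquad \E Y_L^3\le C(L\wedge1)^3,\\
\delta(L)\asymp(L\wedge1)^2,\qquad|\delta'(L)|\le C(L\wedge1)e^{-L/2}.
\end{gathered}
\end{equation}
Further $V(t,L)=L^2v(tL)$, where $v(x)=x^{-2}-(2\sinh(x/2))^{-2}$ is smooth and positive. The derivative of $v^{-1/2}$ tends to $\pm1$ at $\pm\infty$, so it is bounded. Thus $V^{-1/2}$ is Lipschitz in $t$, uniformly in $L$, and
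\begin{equation}\label{V}
V(t,L)=\delta(L)\{1+O(|t-1|(L\wedge1))\}\quad\text{if }|t-1|(L\wedge1)\le c.
\end{equation}
Since $M$ is monotone in $t$, it follows that
\begin{equation}\label{root}
|t-1|\le C\,\frac{|M(t,L)-M(1,L)|}{\delta(L)}\quad\text{if }|M(t,L)-M(1,L)|\le c(L\wedge1).
\end{equation}

\medskip\noindent\emph{Regular windows.} Let $\eta\le c$. Call $(u,\vartheta)$ \emph{regular} if $u\in J$ and $q/2\le1-e^{-\vartheta}\le3q/2$. The regular pairs form a product of intervals containing $(a,\theta)$, and they satisfy $\vartheta\wedge1\asymp q$. Fix one, and write $L,H$ for $L(u,\vartheta),H(u,\vartheta)$. From $|g(u+x)-g(u)|\le\varepsilon x+2\Delta$ and \eqref{elem} we get
\begin{equation}\label{win}
|L-\vartheta|\le4\eta\vartheta,\qquad |H-M(1,\vartheta)|+|M(1,L)-M(1,\vartheta)|\le C\eta q .
\end{equation}
Put $\zeta=|e^{-\vartheta/2}-e^{-\theta/2}|/q$. The bound on $\delta'$ gives $\delta(L)=\delta(\vartheta)(1+O(\eta))$ and $\delta(\vartheta)=\delta(\theta)(1+O(\zeta))$. Hence, by \eqref{V},
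\begin{equation}\label{key}
V(t,L)=\delta(\theta)\{1+O(\eta+\zeta+q|t-1|)\}\quad\text{if }q|t-1|\le c.
\end{equation}
The standard deviation of $g(u+Y_\vartheta)$ is at most $\varepsilon\sqrt{\delta(\vartheta)}+\Delta$. So $Z=\varphi(u+Y_\vartheta)-\varphi(u)$ satisfies
\begin{equation}\label{mom}
\operatorname{Var}Z=\delta(\vartheta)(1+O(\eta)),\qquad\E|Z-H|^3\le Cq^3 .
\end{equation}

\medskip\noindent\emph{Proof of the proposition.} Take $(u,\vartheta)=(a,\theta)$. By \eqref{root} and \eqref{win},
\begin{equation}\label{crude}
q|t^*-1|\le C\eta .
\end{equation}
Thus \eqref{key} gives $H-M(1,L)=-(t^*-1)\delta(\theta)(1+O(\eta))$. On the other hand, Taylor's formula for $M(1,\cdot)$ at $\theta$ gives
\[
H-M(1,L)=\delta(\theta)\Lambda g+O(\eta^2\theta^2e^{-\theta/2})=\delta(\theta)\{\Lambda g+O(\eta^2)\}.
\]
This proves the first claim. The second follows from $|\Lambda(g-G)|\le4\Delta/\delta(\theta)$. Finally, \eqref{parts} with $f(x)=x$ and $f_0(x)=G(a+x)-G(a)$ gives
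\[
\delta(\theta)\Lambda G=\Cov\big(Y_\theta,(G-G')(a+Y_\theta)\big).
\]
By Fubini's theorem, $\Cov(Y_\theta,f(Y_\theta))=\delta(\theta)\int_0^\theta w_\theta f'$ for absolutely continuous $f$. This yields the formula for $\Lambda G$, and $f(x)=x$ shows that the non-negative function $w_\theta$ integrates to one. \qed

\section*{Appendix 2. Proofs of Theorems \ref{t1}--\ref{t4}}

We write $\hat t=\hat\alpha/\alpha$.

\medskip\noindent{\bf Proof of Theorem \ref{t1}.} We assume only that $\eta+m^{-1/2}\le c$. Otherwise $\Gamma>c$ and the claim is trivial. We condition on two order statistics, as Bjerve (1977) did for trimmed means.

\medskip\noindent\emph{Step 1: the random window.} With uniform order statistics $U_{j,n}$ we may write $\alpha\log X_{n-j+1,n}=\varphi(S_j)$, where $e^{-S_j}=\bar F(T)+F(T)U_{j,n}$. Put $A=S_{k+1}$ and $\Theta=S_r-S_{k+1}$. Given $(A,\Theta)$, the variables $S_{r+1},\dots,S_k$ are the ordered values of $m-1$ independent copies of $A+Y_\Theta$.

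Let $\xi_1=(n+1)U_{r,n}-r$ and $\xi_2=(n+1)(U_{k+1,n}-U_{r,n})-m$. The variables $\xi_1$, $\xi_2$ and $\xi_1+\xi_2$ are centred, with variances at most $r$, $m$ and $k+1$. Direct calculation gives
\begin{gather*}
e^{a-A}=1+\frac{\xi_1+\xi_2}N,\qquad e^{a+\theta-A-\Theta}=1+\frac{\xi_1}{N-m},\\
1-e^{-\Theta}=\frac{m+\xi_2}{N+\xi_1+\xi_2}=q+\frac{(1-q)\xi_2-q\xi_1}{N+\xi_1+\xi_2}.
\end{gather*}
The event $\Omega_0=\{|\xi_1+\xi_2|\le N/10,\ |\xi_2|\le m/10\}$ has probability at least $1-200/m$, and on it $(A,\Theta)$ is regular. From now on $L,H,\zeta$ are evaluated at $(A,\Theta)$. We claim that
\begin{equation}\label{rw}
\E[|A-a|;\Omega_0]\le\frac{C\sqrt k}N,\qquad\E[\zeta;\Omega_0]\le\frac4{\sqrt m},\qquad\E[|\Theta-\theta|;\Omega_0]\le Cq .
\end{equation}
The first bound is immediate. For the second, on $\Omega_0$,
\[
\zeta\le\frac{|e^{-\Theta}-e^{-\theta}|}{q\sqrt{1-q}}\le\frac2m\Big(|\xi_2|+\frac{q|\xi_1|}{\sqrt{1-q}}\Big),
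\]
and we use $r\le N-m=N(1-q)$ and $q\sqrt N\le\sqrt m$. The third is clear if $q\le1/2$, since then every regular $\vartheta$ is at most $3q$. If $q>1/2$, use $|\Theta-\theta|\le1+|\log(1+\xi_1/r)|$ on $\Omega_0$. The variable $1+\xi_1/r$ has mean one. It is at most $z$ with probability at most $z$, by Markov's inequality for a binomial count. Its absolute logarithm therefore has mean at most $2$.

Since $\theta/q\le1+\theta\le1+\log(1+m)$, \eqref{rw} shows that
\[
\Omega=\Omega_0\cap\{\zeta\le c,\ \Theta\le q\sqrt m\}
\]
has probability at least $1-C/\sqrt m$. This event is determined by $(A,\Theta)$. Put $\chi=\eta+\zeta+m^{-1/2}$.

\medskip\noindent\emph{Step 2: conditional approximation.} We work on $\Omega$, given $(A,\Theta)$. Equation \eqref{est} reads
\[
M(\hat t,L)=\frac1m\Big(L+\sum_{i=1}^{m-1}Z_i\Big),
\]
where the $Z_i$ are independent copies of the variable $Z$ in \eqref{mom}. Define $t^\circ$ by $M(t^\circ,L)=H+(L-H)/m$, the conditional mean of the right side. As $0\le L-H\le2q\sqrt m$, \eqref{root} and \eqref{win} give $q|t^\circ-1|\le C\chi$. By monotonicity of $M$, \eqref{mom} and the classical Berry--Esseen theorem,
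\[
\PP(\sqrt I(\hat t-t^\circ)\le x\mid A,\Theta)=\Phi(z(x))+O(m^{-1/2}),
\]
where
\[
z(x)=\frac{m\{M(t^\circ,L)-M(t^\circ+x/\sqrt I,L)\}}{\sqrt{(m-1)\operatorname{Var}Z}}.
\]
For $|x|\le c\sqrt m$, \eqref{key} and \eqref{mom} give $z(x)=x\{1+O(\chi+|x|/\sqrt m)\}$, with the factor in braces between $1/2$ and $2$. Hence
\[
|\Phi(z(x))-\Phi(x)|\le C|x|(\chi+|x|/\sqrt m)e^{-x^2/8}\le C\chi .
\]
Monotonicity of distribution functions handles the remaining $x$, so that
\begin{equation}\label{cond}
\sup_x|\PP(\sqrt I(\hat t-t^\circ)\le x\mid A,\Theta)-\Phi(x)|\le C\chi\quad\text{on }\Omega .
\end{equation}

\medskip\noindent\emph{Step 3: the random centring.} Let $\Psi(u,\vartheta)=H(u,\vartheta)-M(t^*,L(u,\vartheta))$, so that $\Psi(a,\theta)=0$. Define $\tilde L,\tilde H,\tilde\Psi$ by replacing $g$ with $G$, keeping the same $t^*$. Since $0\le\psi\le1$, we have $|\Psi-\tilde\Psi|\le4\Delta$. At a regular pair,
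\[
\partial_u\tilde\Psi=\E G'(u+Y_\vartheta)-G'(u)-\psi(t^*\tilde L)\{G'(u+\vartheta)-G'(u)\}.
\]
This is $O(\omega)$ if $q\le1/2$, because then $\vartheta\le3q$, and it is always $O(\varepsilon)$. So it is $O(\omega+\varepsilon q)$. Next, $\tilde L-\tilde H=(\vartheta-M(1,\vartheta))(1+O(\varepsilon))$, so \eqref{dL} gives
\[
\partial_\vartheta\tilde\Psi=\psi(\vartheta)(1+O(\varepsilon))-\psi(t^*\tilde L)(1+O(\varepsilon)).
\]
By \eqref{crude}, $|t^*\tilde L-\vartheta|\le C\eta\vartheta/q\le C\eta(1+\vartheta)$. With \eqref{elem} this yields $|\partial_\vartheta\tilde\Psi|\le C\eta e^{-\vartheta/2}$. Integrating from $(a,\theta)$ to $(A,\theta)$ and then to $(A,\Theta)$,
\[
|\Psi(A,\Theta)|\le8\Delta+C(\omega+\varepsilon q)|A-a|+C\eta q\zeta\quad\text{on }\Omega .
\]
Now use \eqref{rw}, $m/\sqrt I\asymp\sqrt m/q$, $q\sqrt{k/m}\le1$ and $\eta\le\Gamma$ to obtain
\begin{equation}\label{Psi}
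\frac m{\sqrt I}\,\E[|\Psi(A,\Theta)|;\Omega]\le C\Gamma .
\end{equation}

By definition $M(t^\circ,L)-M(t^*,L)=\Psi(A,\Theta)+(L-H)/m$. Thus \eqref{key} gives, on $\Omega$,
\[
\sqrt I(t^\circ-t^*)=-\frac{m\Psi(A,\Theta)+L-H}{\sqrt I}\,(1+O(\chi)).
\]
The function $\vartheta-M(1,\vartheta)$ is $1$-Lipschitz and equals $\theta/q-1=\nu\sqrt I$ at $\theta$. By \eqref{win},
\[
L-H=\nu\sqrt I+O(\eta\Theta+|\Theta-\theta|).
\]
Here $\nu\le C$, and $\Theta\le C\sqrt I$ on $\Omega$. Put $\mathcal R=\{\sqrt I(t^\circ-t^*)+\nu\}1_\Omega$. By \eqref{rw} and \eqref{Psi},
\begin{equation}\label{coup}
\E|\mathcal R|\le C\Gamma,\qquad\sqrt I(\hat t-t^*)+\nu=\sqrt I(\hat t-t^\circ)+\mathcal R\quad\text{on }\Omega .
\end{equation}
As $\mathcal R$ is a function of $(A,\Theta)$, we can apply \eqref{cond} at $x-\mathcal R$. Using $|\Phi(x-\mathcal R)-\Phi(x)|\le|\mathcal R|$ and taking expectations proves the theorem.

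If $\Gamma\to0$, then \eqref{cond} gives $q|\hat t-1|\to_p0$. By \eqref{key}, $\alpha^2\hat I=mV(\hat t,L)=I(1+o_p(1))$, as claimed in Remark 1. \qed

\medskip\noindent{\bf Proof of Theorem \ref{t2}.} We first find $G$ such that, as $s\to\infty$,
\begin{equation}\label{sm}
G-g=o(\beta),\qquad G'=(1+o(1))\beta,\qquad G''=(\rho+o(1))\beta .
\end{equation}
Since $g$ is measurable, the convergence in \eqref{SO} is locally uniform in $x$ (Bingham {\it et al.}, 1987, Theorem 3.1.16). As $h$ changes sign at $0$, there is a smooth, compactly supported probability density $K$ with $\int Kh=0$. Then $\int Kh'=1$ and $\int Kh''=\rho$, because $h'=1+\rho h$. Put $G(s)=\int g(s+x)K(x)dx$. For $i=1,2$,
\[
\frac{G^{(i)}(s)}{\beta(s)}=(-1)^i\int\frac{g(s+x)-g(s)}{\beta(s)}K^{(i)}(x)dx\to\int Kh^{(i)},
\]
and likewise $(G-g)/\beta\to\int Kh$. This proves \eqref{sm}.

Under \eqref{S2} we can take $G=g$ instead. To see this, assume first only \eqref{S1}. Let $p$ be the density of $\alpha\log W$, and put
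\[
\gamma(s)=-(p'/p)(\varphi(s))=\alpha_F(Q(1-e^{-s}))/\alpha .
\]
The function $z(s)=1/\varphi'(s)=e^sp(\varphi(s))$ satisfies $z'=z-\gamma$ and $e^{-s}z(s)\to0$. Therefore
\begin{equation}\label{haz}
z(s)=\int_0^\infty e^{-x}\gamma(s+x)dx,\qquad g'=\frac1z-1,\qquad g''=\frac{\gamma-z}{z^2}.
\end{equation}
So \eqref{S1} implies $g',g''\to0$. Under \eqref{S2}, dominated convergence gives $z-1\sim-\beta$, and \eqref{sm} holds for $G=g$.

With these choices $\varepsilon=O(\beta_n)$, $\omega=O(q\beta_n)$ and $\Delta=o(\beta_n)$, and $\Delta=0$ under \eqref{S2}. Condition \eqref{D} implies $\beta_n=O(q)$, so $\eta\to0$ in both cases. The densities $w_\theta$ form a tight family, since $w_\theta(x)\le C(1+x)e^{-x}$ for $\theta\ge1$. Also $|\beta(a+x)|\le|\beta_n|$ for $x\ge0$. Hence Proposition \ref{p1} and \eqref{sm} give
\[
t^*-1=-\beta_nB(\rho,\theta)+o(\beta_n)+O(\Delta/q^2).
\]
Moreover $\Gamma=o(1)+\Delta\sqrt m/q$ and $\nu\to0$. By \eqref{cond} and \eqref{coup},
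\[
\hat t-t^*=\mathcal N_n/\sqrt I+O_p(\Delta/q^2),\qquad\mathcal N_n\to_d\mathcal N(0,1).
\]
This completes the proof under \eqref{S2}. Under \eqref{D}, considering $\sqrt m|\beta_n|\ge1$ and $\sqrt m|\beta_n|<1$ separately shows that $|\beta_n|/q^2=O(|\beta_n|+I^{-1/2})$. So $\Delta/q^2=o(|\beta_n|+I^{-1/2})$, which is absorbed in $\mathcal N_n$ and the remainder. \qed

\medskip\noindent{\bf Proof of Theorem \ref{t3}.} Under \eqref{S1} we have $g',g''\to0$. With $G=g$ it follows that $\Gamma\to0$ and $t^*\to1$, which proves sufficiency in (i). Sufficiency in (ii) and (iii) is Theorem \ref{t2}.

\medskip\noindent\emph{Necessity in (i) and (ii).} Let $u_j\to\infty$ be continuity points of $\varphi$, and let $\vartheta_j\to0$. Take
\[
r=1,\qquad T=Q(1-e^{-u_j-\vartheta_j}),\qquad k=\lfloor nD_T(e^{\vartheta_j}-1)\rfloor .
\]
For fixed $j$ and $n\to\infty$, both $(a,\theta)$ and $(A,\Theta)$ tend to $(u_j,\vartheta_j)$, the latter in probability. Also $I\to\infty$ and $nD_T/k^{3/2}\to0$. As $\varphi$ is left-continuous and $A+\Theta\le u_j+\vartheta_j$, the law of large numbers gives $\hat t\to_pt(u_j,\vartheta_j)$.

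Now let $j=j(n)$ run through all large integers sufficiently slowly. This gives a design of regime (a) with $a-u_j\to0$. Along it, $\hat t-t(u_j,\vartheta_j)$ and $I^{-1/2}$ are $o_p(1)$ in case (i) and $o_p(\beta(u_j))$ in case (ii). The hypothesis therefore forces
\begin{equation}\label{loc}
t(u,\vartheta)\to1,\quad\text{and in case (ii)}\quad t(u,\vartheta)-1\sim-(1-\rho)\beta(u),
\end{equation}
jointly as $u\to\infty$ through continuity points and $\vartheta\to0$.

Suppose that $\varphi$ jumps at $s$. Take continuity points $u\in(s-\vartheta^2,s)$ and let $\vartheta\to0$. Then $H(u,\vartheta)/L(u,\vartheta)\to1$, so $t(u,\vartheta)<0$ eventually. By \eqref{loc}, $\varphi$ is therefore continuous on a half-line. It is strictly increasing because $F$ is continuous.

The next step adapts the classical converse of the Hermite--Hadamard inequality. Suppose that $t_1\le t(u,\vartheta)\le t_2$ for all windows inside an open subinterval $J_0$ of that half-line. If $\mu$ is the law of $\alpha\log W$, then for $[y,y+L]\subset\varphi(J_0)$,
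\[
\int_0^L\{x-M(t_1,L)\}\,\mu(y+dx)\le0\le\int_0^L\{x-M(t_2,L)\}\,\mu(y+dx).
\]
These inequalities are linear in $\mu$ and invariant under translation. On a slightly smaller interval they thus hold for the convolution of $\mu$ with a narrow smooth probability kernel. That convolution has a smooth positive density $p$. Since $M(t,L)=L/2-tL^2/12+O(L^4)$ as $L\to0$,
\[
\int_0^L\{x-M(t,L)\}p(y+x)dx=\frac{L^3}{12}\{p'(y)+tp(y)\}+o(L^3).
\]
Hence $t_1\le-(\log p)'\le t_2$. Let the kernel shrink to a point. The functions $\log p$ are uniformly Lipschitz, and the integrals of $p$ over a fixed subinterval have a positive finite limit. By the Arzel\`a--Ascoli theorem, $\mu$ has a positive, locally Lipschitz density on $\varphi(J_0)$ obeying the same bounds. In other words, $t_1\le\gamma\le t_2$ almost everywhere on $J_0$.

Apply this to small neighbourhoods $J_0$ of large points $s$, using \eqref{loc} and, in case (ii), the fact that $\beta(u)/\beta(s)\to1$ as $s\to\infty$ and $u-s\to0$. We obtain \eqref{S1} and \eqref{S2} respectively.

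\medskip\noindent\emph{Necessity in (iii).} If \eqref{D} fails, then along a subsequence $q\to0$ and $q=o(\sqrt m\beta_n)$. We can therefore choose $d_n>0$ with
\[
q/\sqrt m+q^2|\beta_n|=o(d_n),\qquad d_n=o(\min(|\beta_n|,q)).
\]
Write $a_n,\theta_n$ for $a,\theta$. Thin the subsequence so that $d_n/\theta_n$ decreases and the windows $[a_n,a_n+\theta_n]$ are more than $1$ apart. Let $G$ be the smooth function in \eqref{sm} for the given distribution, and let $K_0$ be a smooth probability density supported in $(0,1)$. Summing over the subsequence, put
\[
g(s)=G(s)+\sum_nd_nK_0\Big(\frac{s-a_n}{\theta_n}\Big).
\]
Then $g'\to0$ and $g-G=o(\beta)$. So for large $s$, $g$ belongs to a continuous distribution satisfying \eqref{SO} with the same $\beta$.

Apply Theorem \ref{t1} and Proposition \ref{p1} with $g$ as its own approximation. We have $\Delta=0$, $\omega\le2\varepsilon$, $k/m=O(1)$ and $\varepsilon=O(|\beta_n|+d_n/q)\to0$. Hence $\hat t-t^*=O_p(I^{-1/2})$. Further $\Lambda g=O(\beta_n)+(12+o(1))d_n/q^2$ and $\eta^2=o(d_n/q^2)$. It follows that
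\[
\hat t-1=-(12+o_p(1))\,d_n/q^2 .
\]
This is of larger order than $I^{-1/2}+|\beta_n|$, so \eqref{exp} fails. \qed

\medskip\noindent{\bf Proof of Theorem \ref{t4}.} Since $\rho<0$, the ratios $\beta(s+x)/\beta(s)$, $x\ge0$, have an exponentially decreasing majorant for large $s$. Integrating $G'$ in \eqref{sm} then shows that \eqref{SO} holds uniformly in $x\ge0$, that $g(\infty)$ is finite, and that $g(s)-g(\infty)\sim\beta(s)/\rho$.

\medskip\noindent\emph{Consistency of $\hat\rho^*$.} For $s=-\log\bar F(x)$ we have $\varphi(s)\le\alpha\log x\le\varphi(s+)$. Hence
\[
\bar F(x)=e^{g(\infty)}x^{-\alpha}\{1+b(x)\},\qquad b(x)\sim\beta(s)/\rho,
\]
and $|b|$ is regularly varying with index $\rho^*=\alpha\rho$. For $j=1,\dots,4$, the mass $\pi_j(x)$ that $F$ gives to $[e^{-j}x,e^{1-j}x)$ therefore satisfies
\[
\log\pi_j(x)=c_0(x)+\alpha j+(c_1e^{-\rho^*j}+o(1))\,b(x),\qquad c_1=\frac{1-e^{\rho^*-\alpha}}{1-e^{-\alpha}}>0,
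\]
with $c_0(x)$ free of $j$. Now $x_0\to_p\infty$, and $\bar F(x_0)\ge U_{k_1+1,n}\ge1/(2\log n)$ with probability tending to one. On that event $|b(x_0)|$ is bounded below by a negative power of $\log n$. Given $x_0$, the count $n_j$ is binomial with parameters $n-k_1-1$ and $\pi_j(x_0)/F(x_0)$. Its relative error is $O_p(\sqrt{\log n/n})=o_p(b(x_0))$. Thus, for $j=1,2$,
\[
\log(n_jn_{j+2}/n_{j+1}^2)=\{c_1e^{-\rho^*j}(e^{-\rho^*}-1)^2+o_p(1)\}\,b(x_0),
\]
and $\hat\rho^*\to_p\rho^*$.

\medskip\noindent\emph{Expansion of $\tilde\alpha$.} By passing to subsequences we may assume $\theta\to\theta_0\in(0,\infty]$. Put $e_n=m^{-1/2}+|\beta_n|$. Theorem \ref{t2} gives $\hat t-1=O_p(e_n)$, and \eqref{rw} gives $A-a\to_p0$ and $\Theta\to_p\theta_0$. Let $y_j=S_j-A$ and $Z_j=\varphi(S_j)-\varphi(A)$. By the uniform version of \eqref{SO},
\[
Z_j=y_j+\beta_nh(y_j)+o_p(\beta_n)\quad\text{uniformly in }r\le j\le k .
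\]
This includes $Z_r=L$ and $y_r=\Theta$, so $\hat\theta=\hat tL\to_p\theta_0$.

Write $\mathbb Gf=m^{-1}\sum_{j=r}^kf(y_j)-P_{1,\Theta}f$. Let $f(x)=x$, or $f(x)=e^{vx}$ with $v\in[2\rho,\rho/2]$. The functions $h,f',f''$ are bounded on $[0,\infty)$. So are the first and second partial derivatives of $P_{t,L}f$, for $|t-1|\le1/2$ and $L$ bounded away from $0$. Taylor's formula and the conditional law of large numbers give
\begin{align*}
\frac1m\sum_jf(Z_j)&=P_{1,\Theta}f+\mathbb Gf+\beta_nP_{1,\Theta}(f'h)+o_p(e_n),\\
P_{\hat t,L}f&=P_{1,\Theta}f-(\hat t-1)\Cov(f(Y_\Theta),Y_\Theta)+\beta_nh(\Theta)\,\partial_\Theta P_{1,\Theta}f+o_p(e_n),
\end{align*}
with covariances taken given $\Theta$. Both hold uniformly in $v$, since $f'h$ is uniformly Lipschitz in $v$. Subtract, and use \eqref{parts} with $h-h'=(1-\rho)h-1$. With $b_n=(1-\rho)\beta_n/\rho$ this gives
\begin{equation}\label{two}
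\frac1m\sum_jf(Z_j)-P_{\hat t,L}f=\mathbb Gf+\Cov\big(f(Y_\Theta),Y_\Theta\big)(\hat t-1)+\Cov\big(f(Y_\Theta),e^{\rho Y_\Theta}\big)b_n+o_p(e_n).
\end{equation}
The left side is $0$ for $f(x)=x$. It equals $E_{r,k,n}$ for $f(x)=e^{\bar\rho x}$, where $\bar\rho=\hat\rho^*/\alpha\to_p\rho$. On the right side we may replace $\bar\rho$ by $\rho$. For the covariances this follows from continuity. For $\mathbb G$, the Cauchy--Schwarz inequality gives, when $\bar\rho\in[2\rho,\rho/2]$,
\[
m\,|\mathbb G(e^{\bar\rho x})-\mathbb G(e^{\rho x})|^2\le|\bar\rho-\rho|\int_{2\rho}^{\rho/2}m\{\mathbb G(xe^{vx})\}^2dv,
\]
and the integral has bounded expectation.

Put $\mathbb G_1=\mathbb G(x)$, $\mathbb G_2=\mathbb G(e^{\rho x})$ and $\Sigma=\Sigma(\rho,\theta)$. The matrix function $\Sigma(\cdot,\cdot)$ is continuous and positive definite on $(-\infty,0)\times(0,\infty]$. Up to $o_p(e_n)$, \eqref{two} therefore gives
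\[
0=\mathbb G_1+\Sigma_{11}(\hat t-1)+\Sigma_{12}b_n,\qquad
E_{r,k,n}=\mathbb G_2+\Sigma_{12}(\hat t-1)+\Sigma_{22}b_n .
\]
The term $j=r$ contributes $O_p(m^{-1}\log m)$ to $\mathbb G_1$ and $\mathbb G_2$. The other terms are conditionally independent with bounded third moments. Hence $\sqrt m(\mathbb G_1,\mathbb G_2)\to_d\mathcal N(0,\Sigma(\rho,\theta_0))$, and $E_{r,k,n}=O_p(e_n)$. Eliminating $b_n$ and inserting the result in \eqref{rb},
\[
\frac{\tilde\alpha}\alpha-1=\frac{\Sigma_{12}\mathbb G_2-\Sigma_{22}\mathbb G_1}{\det\Sigma}+o_p(e_n).
\]
The leading term is asymptotically normal with variance $\Sigma_{22}/(m\det\Sigma)$. The part $o_p(m^{-1/2})$ of the remainder is absorbed in $\mathcal N_n$. \qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Aban, I.B., Meerschaert, M.M. and Panorska, A.K. (2006). Parameter estimation for the truncated Pareto distribution. {\it J. Amer. Statist. Assoc.} 101, 270--277.

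Beirlant, J., Fraga Alves, M.I., Gomes, M.I. and Meerschaert, M.M. (2014). Extreme value statistics for truncated Pareto-type distributions. arXiv:1410.4097.

Beirlant, J., Fraga Alves, M.I. and Gomes, M.I. (2016). Tail fitting for truncated and non-truncated Pareto-type distributions. {\it Extremes} 19, 429--462; arXiv:1505.05189.

Beirlant, J., Fraga Alves, M.I. and Reynkens, T. (2017). Fitting tails affected by truncation. {\it Electron. J. Statist.} 11; arXiv:1606.02090.

Beirlant, J., Joossens, E. and Segers, J. (2009). Second-order refined peaks-over-threshold modelling for heavy-tailed distributions. {\it J. Statist. Plann. Inference} 139, 2800--2815.

Bhattacharya, S., Kallitsis, M. and Stoev, S. (2019). Data-adaptive trimming of the Hill estimator and detection of outliers in the extremes of heavy-tailed data. {\it Electron. J. Statist.} 13; arXiv:1808.07704.

Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987). {\it Regular Variation}. Cambridge University Press.

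Bjerve, S. (1977). Error bounds for linear combinations of order statistics. {\it Ann. Statist.} 5, 357--369.

Chakrabarty, A. (2011). Asymptotic normality of Hill estimator for truncated data. {\it Electron. J. Probab.} 16, 2039--2058.

Cs\"org\H{o}, S. and Mason, D.M. (1985). Central limit theorems for sums of extreme values. {\it Math. Proc. Cambridge Philos. Soc.} 98, 547--558.

Drees, H. and Kaufmann, E. (1998). Selecting the optimal sample fraction in univariate extreme value estimation. {\it Stochastic Process. Appl.} 75, 149--172.

Feuerverger, A. and Hall, P. (1999). Estimating a tail exponent by modelling departure from a Pareto distribution. {\it Ann. Statist.} 27, 760--781.

Gomes, M.I. and Martins, M.J. (2002). ``Asymptotically unbiased'' estimators of the tail index based on external estimation of the second order parameter. {\it Extremes} 5, 5--31.

Haeusler, E. and Segers, J. (2007). Assessing confidence intervals for the tail index by Edgeworth expansions for the Hill estimator. {\it Bernoulli} 13, 175--194.

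Haouas, N., Necir, A. and Brahimi, B. (2016). Estimating the second-order parameter of regular variation and bias reduction in tail index estimation under random truncation. arXiv:1610.00094.

Hill, B.M. (1975). A simple general approach to inference about the tail of a distribution. {\it Ann. Statist.} 3, 1163--1174.

Mason, D.M. (1982). Laws of large numbers for sums of extreme values. {\it Ann. Probab.} 10, 754--764.

Nuyts, J. (2010). Inference about the tail of a distribution: improvement on the Hill estimator. {\it Int. J. Math. Math. Sci.} 2010.

Zou, J., Davis, R.A. and Samorodnitsky, G. (2017). Extreme value analysis without the largest values: what can be done? arXiv:1712.07381.
\par}

\end{document}
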